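\documentclass[11pt]{article}
\usepackage{times,fullpage,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\El}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\ROR}{\mathrm{Reg}_{\mathrm{OR}}}
\newcommand{\ROL}{\mathrm{Reg}_{\mathrm{OL}}}
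\newcommand{\Relay}{\textsf{Relay}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning with Unknown Constraints at Fixed-Design Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning in which every action must satisfy an unknown constraint that is observed only through noise. The general regret bound of Sridharan and Yoo pays for learning the constraint through the product of the eluder dimension and the online regression regret of the constraint class. We show that, for every class, this term can be replaced by the total length of 90\% confidence intervals on a design fixed in advance, at a Gaussian noise level that is polylogarithmic in the horizon and the number of actions. The adversary may be adaptive and may know the constraint, but does not see the learner's measurements. We prove that this restriction is necessary, and we give, for every class, a lower bound in terms of the same quantity at the original noise level. For convex classes and for classes with separated values, the regression regret disappears from the bound. For linear and generalized linear constraints with $d$ parameters and polynomially many actions, the leading term improves from $d\sqrt T$ to $\sqrt{dT}$. The main tool answers arbitrary adaptively chosen statistical queries about a Gaussian vector with polylogarithmic overhead.
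\end{abstract}

\section{Introduction}
A learner that must be safe on every round has to certify each action before playing it. When the constraint is unknown, the certificates come from noisy measurements. They also decide where the next measurement may be taken. The data of a safe learner are therefore collected adaptively, even if the environment is not adaptive at all.

Sridharan and Yoo \cite{SY} gave a regret bound for this problem with an arbitrary constraint class $\F$ and adversarial contexts and losses. Up to constants and a concentration term, their main theorem (Theorem 4.3 of the arXiv version) reads
\begin{equation}\label{eq:old}
\Reg\lesssim\inf_{\kappa>0}\Big\{\sum_{t=1}^T V_t(\kappa)+\kappa\inf_{\alpha>0}\Big\{\alpha T+\frac{\ROR(T,\delta,\F)\,\El(\F,\alpha)}{\alpha}\Big\}\Big\}+\ROL(T,\delta).
\end{equation}
Here $\ROR$ and $\ROL$ are the guarantees of an online regression oracle and an online learning oracle, $\El$ is the eluder dimension, and $V_t(\kappa)$ weighs the loss of playing safely against the information gained. We call the inner infimum the \emph{width term}. To our knowledge, \eqref{eq:old} is the best available bound for general classes.

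The factor $\ROR$ pays for a confidence set that remains valid under adaptive sampling. It is of order $d$ for $d$-dimensional classes and polynomial in $T$ for nonparametric ones. We show that a learner who keeps its measurements private can instead use any confidence procedure designed for non-adaptive data, however nonlinear.

\paragraph{Key Contributions}
\begin{itemize}
\item For every class $\F$, we give a safe algorithm that satisfies \eqref{eq:old} with the width term replaced by $W_T(\F,s)$, the least total length of 90\% confidence intervals on a fixed design with noise level $s$ (Theorem~\ref{thm:main}). Here $s^2=O(\log^3T\cdot\log(KT/\delta))$, and $K$ is the number of actions or the size of a net of them. The new term is at most $O(s^2)$ times the old one at confidence $1-1/T$ (Proposition~\ref{prop:compare}), and is often polynomially smaller (Table~\ref{tab}).
\item For every class, we exhibit a problem on which all safe learners have regret $\Omega(W_T(\cdot,1))$ (Theorem~\ref{thm:lower}). We also show that privacy cannot be dropped: if the adversary sees the measurements, linear constraints cost $\Omega(d\sqrt T)$ even when $K=T+1$ (Proposition~\ref{prop:public}).
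\item We extend the explicit rates in Table~\ref{tab} from Gaussian to sub-Gaussian feedback (Theorem~\ref{thm:subg}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Constraint class & Analysis of \cite{SY} & This paper\\
\midrule
Arbitrary & $\inf_\alpha\{\alpha T+\ROR\,\El(\F,\alpha)/\alpha\}$ & $W_T(\F,s)$\\
Convex & $\inf_\alpha\{\alpha T+\ROR\,\El(\F,\alpha)/\alpha\}$ & $\inf_\alpha\{\alpha T+\El(\F,\alpha)/\alpha\}$\\
Values separated by a constant & $\ROR\cdot\El$ & $\El$\\
Linear & $d\sqrt T$ & $\sqrt{dT}$\\
Generalized linear, smooth link & $d\sqrt T$ & $\sqrt{dT}+d^2$\\
\bottomrule
\end{tabular}
\caption{The width term, without logarithmic factors (including $\log K$).}\label{tab}
\end{table}

\section{Related Works}
\textbf{Safe Online Learning and Bandits}\\
Per-round unknown linear constraints were studied for bandits in \cite{AAT}. In online convex optimization, the $T^{2/3}$ rate of \cite{CK} was improved to $\tilde O(d\sqrt T)$ in \cite{HCA,SY}. The work \cite{HSA} avoids the eluder dimension in a different contextual bandit model, with bounds that retain the entropy of the class. We take the optimistic and pessimistic sets, the mapping between them, and $V_t(\kappa)$ from \cite{SY}. Our contribution is the way the constraint is estimated.

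\textbf{Confidence Intervals under Adaptive Sampling}\\
Sample splitting gives $\tilde O(\sqrt{dT})$ regret for finite-armed linear bandits with oblivious contexts \cite{Auer,CLRS}. It requires each subsample to be selected independently of its own noise, which safety need not allow. Whether fixed-design widths survive adaptive sampling was asked for kernels in \cite{VSJ}. For unrestricted designs the answer is negative \cite{Lat,HS}, and unrestricted adaptive action sets also have a polynomial price in linear bandits \cite{Jin}. Proposition~\ref{prop:public} is in the spirit of these results.

\textbf{Adaptive Data Analysis}\\
For arbitrary high-dimensional distributions, $Q$ adaptive statistical queries require polynomially many samples in $Q$ \cite{HU,SU}. Gaussian queries were studied in \cite{RZ,WLF}. The polynomial lower bound of \cite{WLF} concerns mechanisms that announce the law of their perturbation, which ours does not do. We borrow correction by multiplicative weights \cite{HR}, union bounds over short transcripts \cite{DFH}, the splitting of a Gaussian observation into independent copies \cite{RY}, and reverse hypercontractivity \cite{Bor,MOS}. We combine them into a chain of copies in which corrections become geometrically rarer along the chain.

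\section{Setup and Preliminary}\label{sec:setup}
We use the protocol of \cite{SY}, with horizon $T\ge6$. The learner knows a class $\F$ of functions $\A\times\X\to[-1,1]$ that contains the constraint $f^\star$. On round $t$:
\begin{itemize}
\item The adversary picks a context $x_t\in\X$.
\item The learner draws an action $a_t\in\A$ from a distribution $p_t$.
\item The adversary reveals $y_t$, chosen without seeing this draw. The loss is $\ell(a_t,x_t,y_t)\in[0,1]$.
\item The learner measures $z_t=f^\star(a_t,x_t)+\xi_t$.
\end{itemize}
Until Section~\ref{sec:ext}, the $\xi_t$ are independent standard Gaussians. A run is \emph{safe} if $f^\star(a_t,x_t)\le0$ for all $t$, and
\[
\Reg=\sum_{t=1}^T\ell(a_t,x_t,y_t)-\inf_{a:\ f^\star(a,x_t)\le0\ \forall t}\ \sum_{t=1}^T\ell(a,x_t,y_t).
\]
A nonempty set $\A_0$ of always safe actions is given. We discard from $\F$ all functions that contradict this.

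\begin{assumption}[Private measurements]\label{as:private}
The adversary may know $f^\star$, the algorithm, all past actions, and the version spaces and action distributions that the learner computes. It does not see the $z_t$, the learner's noisy copies of them, or the learner's random bits.
\end{assumption}

\begin{assumption}[Action nets]\label{as:net}
For every $x$ there are a set $\A_x\subseteq\A$ of at most $K$ actions and a map $\pi_x:\A\to\A_x$ such that $|f(a,x)-f(\pi_x(a),x)|\le1/T$ for all $f\in\F$ and $a\in\A$.
\end{assumption}
For finite $\A$ one can take $K=|\A|$. The context space is unrestricted.

\subsection{Additional Notation}
A \emph{point} is a pair $u=(a,x)$. The width of $\G\subseteq\F$ at $u$ is $\Delta_\G(u)=\sup_{f,f'\in\G}f(u)-f'(u)$. We write $\nu q$ or $\nu(q)$ for the integral of $q$ under $\nu$, and $\|v\|_V^2=v^\top Vv$. A variable $X$ is $s$-sub-Gaussian if $\E e^{\lambda(X-\E X)}\le e^{\lambda^2s^2/2}$ for all $\lambda$. The notation $\tilde O$ hides polylogarithmic factors in $T$, $d$ and $1/\delta$. All maps and selections are assumed measurable.

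\subsection{Online Learning Oracles}
We use the same learning oracle as \cite{SY}, and no regression oracle.
\begin{assumption}\label{as:ol}
Given adaptively chosen contexts, outcomes and sets $O_t\subseteq\A$, the oracle outputs distributions $\tilde p_t$ on $O_t$ such that, with probability at least $1-\delta$, every $a\in\bigcap_tO_t$ satisfies
\[
\sum_{t=1}^T\E_{\tilde a\sim\tilde p_t}\ell(\tilde a,x_t,y_t)-\sum_{t=1}^T\ell(a,x_t,y_t)\le\ROL(T,\delta).
\]
\end{assumption}

\subsection{Eluder Dimension and Fixed-Design Width}
\begin{definition}[\cite{RVR}]
A point $u$ is $\alpha$-independent of $u_1,\dots,u_n$ if some $f,f'\in\F$ satisfy $\sum_j(f(u_j)-f'(u_j))^2\le\alpha^2$ and $f(u)-f'(u)>\alpha$. The eluder dimension $\El(\F,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, each point is $\alpha'$-independent of the earlier ones.
\end{definition}

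\begin{definition}
An \emph{interval rule} maps points $u_1,\dots,u_t$ and numbers $X_1,\dots,X_{t-1}$, for $t\le T$, to a possibly random interval $[L_t,U_t]\subseteq[-1,1]$. It is \emph{honest at level $s$} if
\[
\Pr\big(L_t\le f(u_t)\le U_t\big)\ge0.9
\]
for every $t$, every $f\in\F$ and every \emph{deterministic} sequence of points, when the $X_j\sim\N(f(u_j),s^2)$ are independent. Its \emph{length} is $\sup_{f,u_1,\dots,u_T}\E\sum_t(U_t-L_t)$. The \emph{fixed-design width} $W_T(\F,s)$ is the infimum of the lengths of honest rules.
\end{definition}

Honesty concerns one point at a time, at constant confidence, and says nothing about adaptive designs. To compare with \eqref{eq:old}, recall that the regression oracle of \cite{SY} makes online predictions $\hat z_t$ with $\sum_t(\hat z_t-f^\star(a_t,x_t))^2\le\ROR(T,\delta,\F)$ with probability at least $1-\delta$.

\begin{proposition}\label{prop:compare}
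For any such oracle and any $s\ge1$,
\[
W_T(\F,s)\le\inf_{\alpha>0}\Big\{\alpha T+\frac{160\,s^2\,(\ROR(T,1/T,\F)+4)\,\El(\F,\alpha)}{\alpha}\Big\}.
\]
\end{proposition}

\section{Main Results}\label{sec:main}
We first give the algorithm and its regret bound, and then the lower bounds. Proofs are in the appendix. Fix $\delta\in(0,1)$ and set
\[
H=\lceil\log_2T\rceil+1,\quad Q=5KT^2,\quad\Lambda=\log\frac{8QH}{\delta},\quad\eta=\frac1{20H},\quad\tau=\frac{16\Lambda}{\eta^2},\quad s^2=(\tau+1)H.
\]

\subsection{Algorithm and Upper Bound}
Let $m=(f^\star(a_t,x_t))_{t\le T}$ and $\mu=\N(m,s^2I)$. Thus $\mu$ is the law of a fresh, noisier data set on the points that were actually played. Under $\mu$ these points form a fixed design, so an honest rule is valid. We cannot sample from $\mu$, but we can estimate probabilities under it.

The subroutine \Relay{} splits the measurements into $H$ independent copies $Y^1,\dots,Y^H$. Copy $i$ gives a proxy $N_i=\N(Y^i,\tau HI)$ for $\mu$, which is reweighted to a probability measure $\nu_i\propto e^{h_i}N_i$. A \emph{query} on round $t$ is a function $q$ of the first $t-1$ coordinates with values in $[0,1]$. Since $N_i$ is a product measure, $\nu_iq$ can be evaluated on round $t$. Answers come from the first copy. When two neighboring copies disagree, they are moved toward each other, the lower one by twice as large a step.

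\begin{algorithm}[h]
\caption{\Relay{} (initially $h_1=\dots=h_H=0$)}
\begin{algorithmic}[1]
\STATE \textbf{To store $z_t$:} draw independent $\gamma^1_t,\dots,\gamma^H_t\sim\N(0,H)$ and set $Y^i_t=z_t+\gamma^i_t-\frac1H\sum_j\gamma^j_t$.
\STATE \textbf{To answer $q$:}
\WHILE{some $i<H$ has $|\nu_iq-\nu_{i+1}q|>\eta$}
\STATE Take the smallest such $i$, and let $\epsilon=\operatorname{sign}(\nu_iq-\nu_{i+1}q)$.
\STATE \emph{Correct link $i$:} $h_i\leftarrow h_i-2\epsilon\eta q$ and $h_{i+1}\leftarrow h_{i+1}+\epsilon\eta q$.
\ENDWHILE
\STATE Return $\nu_1q$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:relay}
Suppose at most $Q$ queries are made, and all queries and played points are determined by earlier answers and by randomness independent of $(\xi,\gamma)$. Then \Relay{} always terminates, and with probability at least $1-\delta$ it answers every query $q$ to within $1/20$ of $\mu q$.
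\end{proposition}

The idea is that copy $i\ge2$ affects the run only through corrections of links $i-1$ and higher. A short list of corrections can overfit a copy only slightly, and reverse hypercontractivity shows that an even shorter list repairs the damage. As a result the last link is never corrected, and the last copy stays accurate.

Algorithm~\ref{alg:main} uses \Relay{} to estimate quantiles of the endpoints of an honest rule. Let $C$ be the set of multiples of $1/T$ in $[-1,1]$, and let $\bar u_t=(\pi_{x_t}(a_t),x_t)$. As in \cite{SY}, a \emph{mapping} $\mathbf M$ is any procedure that turns a distribution on the optimistic set $O_t$ into one on the pessimistic set $P_t$.

\begin{algorithm}[h]
\caption{Safe Learning from a Fixed-Design Rule}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: learning oracle, mapping $\mathbf M$, and a rule honest at level $s$ of length at most $W_T(\F,s)+\frac14$. Set $\F_0=\F$.
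\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$.
\FOR{$a\in\A_{x_t}$}
\STATE Let $[L,U]$ be the rule's output on the points $\bar u_1,\dots,\bar u_{t-1},(a,x_t)$, as a function of data $X$.
\STATE For each $c\in C$, ask \Relay{} the queries $X\mapsto\Pr(U\le c\mid X)$ and $X\mapsto\Pr(L\ge c\mid X)$.
\STATE Let $\hat U(a)$ be the least $c$ whose first answer is at least $\frac14$, and $\hat L(a)$ the greatest $c$ whose second answer is at least $\frac14$.
\ENDFOR
\STATE $\F_t=\{f\in\F_{t-1}:\hat L(a)\le f(a,x_t)\le\hat U(a)\ \forall a\in\A_{x_t}\}$. If this is empty, set $\F_t=\F_{t-1}$.
\STATE $O_t=\{a:\inf_{f\in\F_t}f(a,x_t)\le0\}$ and $P_t=\{a:\sup_{f\in\F_t}f(a,x_t)\le0\}$.
\STATE Get $\tilde p_t$ on $O_t$ from the oracle, and play $a_t\sim p_t=\mathbf M(\tilde p_t;P_t,\F_t,x_t)$.
\STATE Pass $y_t$ to the oracle and store $z_t$ in \Relay.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:width}
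Under Assumptions~\ref{as:private} and~\ref{as:net}, with probability at least $1-\delta$, we have $f^\star\in\F_t$ for all $t$ and $\sum_t\Delta_{\F_t}(a_t,x_t)\le4W_T(\F,s)+5$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\F$ be any class and $\mathbf M$ any mapping. Under Assumptions~\ref{as:private}--\ref{as:ol}, with probability at least $1-4\delta$, Algorithm~\ref{alg:main} is safe and
\[
\Reg\le\inf_{\kappa>0}\Big\{\sum_{t=1}^TV_t(\kappa)+\kappa\Big(8W_T(\F,s)+10+4\log\frac1\delta\Big)\Big\}+\ROL(T,\delta)+\sqrt{T\log(1/\delta)},
\]
where $s^2=O(\log^3T\cdot\log(KT/\delta))$ and
\[
V_t(\kappa)=\sup_y\big\{\E_{a\sim p_t}\ell(a,x_t,y)-\E_{a\sim\tilde p_t}\ell(a,x_t,y)\big\}-\kappa\,\E_{a\sim p_t}\Delta_{\F_t}(a,x_t).
\]
\end{theorem}

\begin{remark}
$V_t$ is the functional of \cite{SY}, evaluated on our version spaces. Any bound on it that holds for all version spaces therefore carries over. This includes their bounds for linear and generalized linear constraints.
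\end{remark}

\subsection{Lower Bound}
Let $\G$ be any class of functions $\X\to[-\frac12,\frac12]$. Define a problem $\mathcal P(\G)$ whose contexts are pairs $(x,\epsilon)\in\X\times\{\pm1\}$ and whose actions are functions $a$ from contexts to $[-\frac12,\frac12]$. The constraints and the loss are
\[
f_g(a,(x,\epsilon))=\epsilon g(x)-a(x,\epsilon)\quad(g\in\G),\qquad\ell(a,(x,\epsilon))=a(x,\epsilon)+\tfrac12.
\]
The constant action $\frac12$ is always safe, and constant actions give nets with $K=T+1$. The constraint class is $\G$ up to known signs and shifts, so it has the same fixed-design width. The best optimistic and best pessimistic actions differ in loss by exactly the width. Choosing them gives $V_t(1)=0$ and no oracle regret, so this problem isolates the width term.

\begin{theorem}\label{thm:lower}
Suppose a learner for $\mathcal P(\G)$ is safe and has $\Reg\le R$ with probability at least $0.95$, for every $g\in\G$ and every fixed context sequence. Then $R\ge\frac12W_T(\G,1)$. Conversely, under Assumption~\ref{as:private}, Algorithm~\ref{alg:main} with the choices above is safe and has $\Reg\le4W_T(\G,s)+5$ with probability at least $1-\delta$.
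\end{theorem}

Thus, up to constants and the change of noise level from $1$ to $s$, our width term cannot be improved for any class. For linear $\G$ the upper bound is $\tilde O(\sqrt{dT})$, by Section~\ref{sec:convex}. This fails without Assumption~\ref{as:private}.

\begin{proposition}\label{prop:public}
Let $\G=\{x\mapsto\ip\theta x:\|\theta\|\le\frac12\}$ on the unit ball of $\R^d$, with $d\ge640$ and $T\ge80d^2$. Suppose a learner for $\mathcal P(\G)$ is safe and has $\Reg\le R$ with probability at least $0.95$, for every $\theta$ and every adversary that knows $\theta$ and sees past measurements. Then $R\ge d\sqrt T/8$.
\end{proposition}

\section{Examples}\label{sec:ex}
All our examples use intervals whose lengths depend only on the design. An \emph{$(s,\beta)$-estimator} assigns to each deterministic sequence $u_1,\dots,u_t$ a radius $r_t\ge0$ and an estimate $\hat f_t(X_1,\dots,X_{t-1})$. We require $\Pr(|\hat f_t-f(u_t)|>r_t)\le\beta$ whenever $f\in\F$ and the $X_j$ are independent and $s$-sub-Gaussian with means $f(u_j)$. Its \emph{total radius} is $\sup_{u_1,\dots,u_T}\sum_tr_t$. In Lemmas~\ref{lem:finite}--\ref{lem:glm}, $s\ge1$ and $\beta\le0.1$ are arbitrary. An estimator of total radius $R$ then gives $W_T(\F,s)\le2R$.

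\subsection{Constraints with Separated Values}
\begin{lemma}\label{lem:finite}
Suppose $|f(u)-f'(u)|\in\{0\}\cup[\Delta_0,2]$ for all $f,f'\in\F$ and all $u$. Let $E=\El(\F,\Delta_0/2)\ge1$. There is an $(s,\beta)$-estimator with total radius $O\big(s^2\Delta_0^{-2}E\log\frac{E}{\Delta_0\beta}\big)$.
\end{lemma}
The class is otherwise arbitrary. For example, for parities on $\{0,1\}^d$, both $E$ and $\ROR$ are of order $d$. The counting argument of \cite{SY} gives a width term of order $d^2$, while ours is $\tilde O(d\log(2K))$.

\subsection{Linear Constraints and Convex Classes}\label{sec:convex}
\begin{lemma}\label{lem:convex}
If $\F$ is a convex set of functions, there is an $(s,\beta)$-estimator with total radius at most
\[
\inf_{\alpha>0}\big\{\alpha T+16s^2\log(2/\beta)\,\El(\F,\alpha)/\alpha\big\}.
\]
If also $\F=-\F$, then $W_T(\F,1)\ge0.15\min\{\alpha T,\El(\F,\alpha)/\alpha\}$ for all $\alpha\in(0,1]$.
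\end{lemma}
For symmetric convex classes the two bounds agree up to a factor $O(s^2)$ at constant $\beta$. If $\El(\F,\alpha)\asymp\alpha^{-p}$ and $\ROR\asymp T^{r}$, the exponent of $T$ in the width term falls from $\frac{p+1+r}{p+2}$ to $\frac{p+1}{p+2}$. Bounded linear classes in $\R^d$ have $\El(\F,\alpha)=O(d\log(2+1/\alpha))$ \cite{RVR}, so $W_T(\F,s)=\tilde O(s\sqrt{dT})$.

\subsection{Generalized Linear Constraints}
Let $\F=\{u\mapsto\sigma(\ip\theta{\phi(u)}-b):\theta\in\R^d,\ \|\theta\|\le\frac12\}$, where $\|\phi(u)\|\le1$ and $b\in(0,\frac12]$. Assume that $\sigma(0)=0$, and that $0<c\le\sigma'\le1$ and $|\sigma''|\le1$ on $\R$.

\begin{lemma}\label{lem:glm}
Let $\Gamma=d\log(1+T/d)$ and $A=1+s\sqrt{2\log(2(T+d)/\beta)}$. There is an $(s,\beta)$-estimator with total radius at most $3A\sqrt{\Gamma T}/c+2A^2d\,\Gamma/c^3$.
\end{lemma}

\begin{corollary}\label{cor}
Let $\A$ be the unit ball of $\R^k$, let $\phi(a,x)=\Phi(x)a$ with $\|\Phi(x)\|_{\mathrm{op}}\le1$, and let the losses be $1$-Lipschitz in $a$. Use the mapping of \cite{SY} that scales an action toward $0$ until it lies in $P_t$. For constant $c$, with probability at least $1-4\delta$, Algorithm~\ref{alg:main} is safe and
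\[
\Reg\le\tilde O\Big(\frac{\sqrt{kdT}+kd^2}{b}\Big)+\ROL(T,\delta).
\]
For linear constraints the term $kd^2$ is absent.
\end{corollary}
Here \eqref{eq:old} gives $\tilde O(d\sqrt T/b)+\ROL$. We gain when the actions have lower dimension than the parameter. We claim no gain when $k=d$.

\section{Extensions}\label{sec:ext}
\subsection{Sub-Gaussian Feedback}
A general measurement cannot be split into independent copies. We can instead give each measurement to one of the $H$ levels and run an estimator on each level. This covers Bernoulli feedback, and the noise law need not be known.

\begin{theorem}\label{thm:subg}
Suppose that, given the past and $(a_t,x_t,y_t)$, the measurement $z_t$ has mean $f^\star(a_t,x_t)$ and is $1$-sub-Gaussian. Let $M=1+\sqrt{2\log(2T/\delta)}$, and suppose $\F$ has a $(2M\sqrt\tau,\eta/48)$-estimator with total radius $R$. Under Assumptions~\ref{as:private}--\ref{as:ol}, there is an algorithm for which the conclusion of Theorem~\ref{thm:main} holds with probability at least $1-5\delta$, with $240H^2R$ in place of $W_T(\F,s)$.
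\end{theorem}
Hence all upper bounds of Section~\ref{sec:ex} hold for sub-Gaussian feedback, up to logarithmic factors.

\section{Discussion and Future Work}
When measurements are private, learning a constraint online costs no more than learning it on a fixed design with somewhat more noise. This holds for every class.

Several questions remain. We do not know whether $W_T(\F,s)\le\mathrm{poly}(s,\log T)\,W_T(\F,1)$ for all classes, as it is for symmetric convex ones. We have not optimized the logarithmic factors. Finally, \Relay{} integrates against high-dimensional measures, and we make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{AAT} S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
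\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{Bor} C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.
\bibitem{BG} J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.
\bibitem{CK} S. Chaudhary, D. Kalathil. Safe online convex optimization with unknown linear safety constraints. AAAI, 2022.
\bibitem{CLRS} W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{Don} D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem{HR} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
\bibitem{HU} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
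\bibitem{HS} H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
\bibitem{HSA} H. Hu, D. Simchi-Levi, N. Azizan. Eluder-dimension-free regret for stage-wise constrained contextual bandits via offline regression. arXiv:2505.07101, 2025.
\bibitem{HCA} S. Hutchinson, T. Chen, M. Alizadeh. Optimistic safety for online convex optimization with unknown linear constraints. arXiv:2403.05786, 2024.
\bibitem{Jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{JJMN} K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
\bibitem{Kar} D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. SODA, 1993.
\bibitem{KPS} S. Khanna, A. Putterman, M. Sudan. Code sparsification and its applications. SODA, 2024.
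\bibitem{Lat} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
\bibitem{LLZ} L. Li, Y. Lu, D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. GAFA, 2013.
\bibitem{RY} D. Rasines, G. A. Young. Splitting strategies for post-selection inference. Biometrika, 2023.
\bibitem{RVR} D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{RZ} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{SY} K. Sridharan, S. W. W. Yoo. Online learning with unknown constraints. ICML, 2025; arXiv:2403.04033.
\bibitem{SU} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
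\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
\bibitem{VSJ} S. Vakili, J. Scarlett, T. Javidi. Open problem: tight online confidence intervals for RKHS elements. COLT, 2021.
\bibitem{WLF} Y.-X. Wang, J. Lei, S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.
\end{thebibliography}

\appendix
\section{Proofs from Section \ref{sec:setup}: Setup}
We repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\nu h-\log N(e^h)\le\KL(\nu\|N).
\end{equation}
For a sequence of points, let $\omega_t(B)=\sup\{g(u_t):g\in\F-\F,\ \sum_{j<t}g(u_j)^2\le B\}$. The next lemma is the counting argument of \cite{RVR}.

\begin{lemma}\label{lem:count}
For $B\ge4$ and $\alpha>0$, $\ \sum_{t\le T}\omega_t(B)\le\alpha T+2B\,\El(\F,\alpha)/\alpha$.
\end{lemma}
\begin{proof}
Since $\omega_t\le2$, assume $\alpha\le2$. Fix $r\ge\alpha$. In time order, put each point with $\omega_t(B)>r$ in the first list of which it is $r$-independent, opening a new list if necessary. A witness $g$ to $\omega_t(B)>r$ has squared sum greater than $r^2$ on every list that is skipped. So at most $B/r^2+1$ lists are used, each of length at most $\El(\F,\alpha)$. Integrating over $r\in[\alpha,2]$ gives $\sum_t\omega_t\le\alpha T+(B/\alpha+2)\El(\F,\alpha)$, and $2\le B/\alpha$.
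\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Clip the oracle's predictions to $[-1,1]$. On a fixed design, its expected total squared error is then at most $\bar R=\ROR(T,1/T,\F)+4$. Let $P$ be the law of the measurements under $f$. Let $P'$ be the law of the sequence obtained by feeding the oracle its own predictions plus standard Gaussian noise. The chain rule, applied given the oracle's random bits, and convexity give $\KL(P\|P')\le\bar R/2$. Add independent $\N(0,s^2-1)$ noise to each coordinate, obtaining $P_s$ and $P'_s$. By data processing, $\KL(P_s\|P'_s)\le\bar R/2$.

Under $P'_s$, given the earlier coordinates, coordinate $t$ is a variable in $[-1,1]$ plus independent $\N(0,s^2)$ noise. This conditional law is $\sqrt{s^2+1}$-sub-Gaussian, and its mean $\hat m_t$ is a function of $u_1,\dots,u_t$ and the earlier coordinates. By \eqref{eq:dv} with linear $h$, the divergence of $\N(f(u_t),s^2)$ from it is at least $(f(u_t)-\hat m_t)^2/(2s^2+2)$. The chain rule now gives $\E_{P_s}\sum_t(f(u_t)-\hat m_t)^2\le2s^2\bar R$.

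Output the smallest closed interval containing the values at $u_t$ of all $f'\in\F$ with $\sum_{j<t}(f'(u_j)-\hat m_j)^2\le20s^2\bar R$, or $\{0\}$ if there are none. This rule is honest by Markov's inequality. Its $t$-th interval has length at most $\omega_t(80s^2\bar R)$. Apply Lemma~\ref{lem:count}.
\end{proof}

\section{Proofs from Section \ref{sec:main}: Main Results}
\subsection{Proofs of Upper Bounds}
The next lemma is a case of Borell's reverse hypercontractivity \cite{Bor}. We derive it from Talagrand's inequality \cite{Tal}: if $P=\N(m,HI)$, then any law $P'$ has a coupling $(Y',Y)$ with $P$ such that $\E\|Y'-Y\|^2\le2H\,\KL(P'\|P)$.

\begin{lemma}\label{lem:rh}
Fix $m\in\R^T$ and a bounded function $h$. Let $Y\sim P=\N(m,HI)$, $N_y=\N(y,\tau HI)$ and $\mu=\N(m,s^2I)$. Then $D(y)=\mu h-\log N_y(e^h)$ satisfies $\E e^{\tau D(Y)}\le1$.
\end{lemma}
\begin{proof}
Let $P'\propto e^{\tau D}P$, so that $\log\E e^{\tau D(Y)}=\tau P'(D)-\KL(P'\|P)$. Take the coupling above. By \eqref{eq:dv},
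\[
\log N_{Y'}(e^h)\ge N_Yh-\frac{\|Y'-Y\|^2}{2\tau H}.
\]
Since $\E N_Yh=\mu h$, taking expectations gives $\tau P'(D)\le\E\|Y'-Y\|^2/(2H)\le\KL(P'\|P)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:relay}]
Write $Y^i_t=m_t+\zeta^i_t$, where $\zeta^i_t=\xi_t+\gamma^i_t-\frac1H\sum_j\gamma^j_t$. These variables are jointly Gaussian, with variance $H$ and zero covariances, so they are independent. Condition on all the randomness that is independent of $(\xi,\gamma)$.

\emph{Step 1: a potential.} Let $D_i=\mu h_i-\log N_i(e^{h_i})$ and $\Psi=\sum_{i=1}^H2^iD_i$. Initially $\Psi=0$. Storing a measurement does not change $\Psi$, because each $h_i$ depends only on earlier coordinates. Hoeffding's lemma gives
\begin{equation}\label{eq:hoef}
\log\nu(e^{\lambda q})\le\lambda\,\nu q+\lambda^2/8.
\end{equation}
In a correction of link $i$, the terms involving $\mu q$ cancel. So $\Psi$ increases by at least
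\begin{equation}\label{eq:gain}
2^i\Big(2\epsilon\eta\,\nu_iq-\frac{\eta^2}2\Big)+2^{i+1}\Big(-\epsilon\eta\,\nu_{i+1}q-\frac{\eta^2}8\Big)\ge\frac54\,2^i\eta^2.
\end{equation}
By \eqref{eq:dv}, each $D_i$ is bounded by the finite divergence $\KL(\mu\|N_i)$ on the coordinates stored so far. Hence every loop terminates. Let $k_j$ be the total number of corrections of link $j$, and let $S=\sum_{j<H}2^jk_j$. At the end of the run,
\begin{equation}\label{eq:low}
\Psi\ge\eta^2S.
\end{equation}

\emph{Step 2: replays.} Fix $i\in\{2,\dots,H\}$. A \emph{record} $w$ is a finite list of triples (query number, link $j\ge i-1$, sign). There are at most $(2QH)^n$ records of length $n$. The \emph{replay} $(i,w)$ simulates the whole interaction from $f^\star$ and $\zeta^1,\dots,\zeta^{i-1}$. It answers each query by repeating the following step.
\begin{itemize}
\item If a link $j\le i-2$ needs correction, correct the smallest such link.
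\item Otherwise, if the next unread triple of $w$ carries the current query number, read it and apply that correction.
\item Otherwise, return $\nu_1q$.
\end{itemize}
Between two triples the loop terminates, by Step 1 applied to $\sum_{j<i}2^jD_j$. We cut a replay off after $Q$ queries, padding $m$ with zeros if needed. The vector $m$, the queries and the final function $h_i$ of a replay are independent of $\zeta^i$. If $w$ lists the actual corrections of links $j\ge i-1$ in order, the replay coincides with the actual run.

\emph{Step 3: three events.} Let $D_i^w$ be the final value of $D_i$ computed from the replay's $m$ and $h_i$, with $Y^i=m+\zeta^i$. Conditionally on $\zeta^1,\dots,\zeta^{i-1}$, Lemma~\ref{lem:rh} and Markov's inequality give
\[
\Pr\big(\tau D_i^w>\Lambda(|w|+1)\big)\le e^{-\Lambda(|w|+1)}.
\]
Since $2QHe^{-\Lambda}\le\frac12$, the sum over all $i$ and $w$ is at most $2He^{-\Lambda}$. Outside this event, the actual run satisfies
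\begin{equation}\label{eq:Di}
\tau D_i\le\Lambda\Big(1+\sum_{j\ge i-1}k_j\Big),\qquad i=2,\dots,H.
\end{equation}
Next, except with probability $2Te^{-\Lambda}$, we have $(\zeta^1_t)^2\le2H\Lambda$ for all $t$. In that case
\begin{equation}\label{eq:D1}
\tau D_1\le\tau\,\KL(\mu\|N_1)\le\frac T2+\frac{\|\zeta^1\|^2}{2H}\le2T\Lambda.
\end{equation}
Finally, consider a query $q$ of the replay $(H,\emptyset)$. If $|N_Hq-\mu q|>\eta$, then by \eqref{eq:hoef} one of $h=\pm4\eta q$ has $\mu h-\log N_H(e^h)>2\eta^2\ge\Lambda/\tau$. So by Lemma~\ref{lem:rh}, except with probability $2Qe^{-\Lambda}$,
\begin{equation}\label{eq:top}
|N_Hq-\mu q|\le\eta\quad\text{for every query of the replay }(H,\emptyset).
\end{equation}
The three failure probabilities sum to at most $\delta$.

\emph{Step 4: the last link is never corrected.} Combine \eqref{eq:low}, \eqref{eq:Di} and \eqref{eq:D1}, using $\sum_{i\le j+1}2^i\le4\cdot2^j$ and $2T\le2^H$:
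\[
\eta^2S\le\frac\Lambda\tau\big(4T+2^{H+1}+4S\big)\le\frac{\eta^2}4\big(2^H+S\big).
\]
Thus $S\le2^H/3<2^{H-1}$, which forces $k_{H-1}=0$. Therefore $\nu_H=N_H$ throughout, and the actual run is the replay $(H,\emptyset)$. When an answer is returned, neighboring copies agree to within $\eta$. With \eqref{eq:top}, this gives $|\nu_1q-\mu q|\le H\eta=1/20$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
The algorithm makes at most $2(2T+1)KT\le Q$ queries. The endpoints $\hat U,\hat L$ always exist, since the constant query $1$ is answered exactly. Also $\A_0\subseteq P_t\subseteq O_t$, so the algorithm is defined whatever the other answers are. By Assumption~\ref{as:private}, Proposition~\ref{prop:relay} applies. Fix a run on which its conclusion holds. The rest of the argument is deterministic.

Let $\bar\mu=\N((f^\star(\bar u_t))_t,s^2I)$. By Assumption~\ref{as:net} and Pinsker's inequality, $\mu$ and $\bar\mu$ are within $1/(2s\sqrt T)\le1/20$ in total variation. So each answer is within $0.1$ of the corresponding probability for fresh data $X\sim\bar\mu$. For such data the points of the run are a deterministic sequence, and the rule is honest.

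Fix $t$ and $a\in\A_{x_t}$. We have $\Pr(U\le\hat U(a))\ge0.15$, whereas $\Pr(U<f^\star(a,x_t))\le0.1$. Hence $\hat U(a)\ge f^\star(a,x_t)$. In the same way $\hat L(a)\le f^\star(a,x_t)$. By induction, $f^\star\in\F_t$ and the fallback for an empty set is never used.

By the extremal choice of $\hat U(a)$ and $\hat L(a)$, each of the events $U\le\hat U(a)-1/T$ and $L\ge\hat L(a)+1/T$ has probability at most $0.35$. So $U-L\ge\hat U(a)-\hat L(a)-2/T$ with probability at least $0.3$. Therefore
\[
\hat U(a)-\hat L(a)\le4\,\E(U-L)+2/T.
\]
Take $a=\pi_{x_t}(a_t)$. Passing from $a$ to $a_t$ adds at most $2/T$ to the width. The expectations sum over $t$ to the rule's expected total length on $\bar u_1,\dots,\bar u_T$, which is at most $W_T(\F,s)+\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the event of Proposition~\ref{prop:width}, every action in $P_t$ is safe, and every comparator lies in $\bigcap_tO_t$. Write $\Delta_t=\Delta_{\F_t}(a_t,x_t)$ and $\bar\Delta_t=\E_{a\sim p_t}\Delta_{\F_t}(a,x_t)$. By the Azuma--Hoeffding inequality and Assumption~\ref{as:ol}, except with further probability $2\delta$,
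\[
\Reg\le\sum_t\big(\E_{a\sim p_t}\ell(a,x_t,y_t)-\E_{a\sim\tilde p_t}\ell(a,x_t,y_t)\big)+\ROL(T,\delta)+\sqrt{T\log(1/\delta)}.
\]
For every $\kappa$, the $t$-th summand is at most $V_t(\kappa)+\kappa\bar\Delta_t$. Since $e^{-v/2}\le1-v/4$ on $[0,2]$, the process $\exp\sum_{j\le t}(\bar\Delta_j/4-\Delta_j/2)$ is a supermartingale. So, except with probability $\delta$, we have $\sum_t\bar\Delta_t\le2\sum_t\Delta_t+4\log(1/\delta)$. Proposition~\ref{prop:width} completes the proof.
\end{proof}

\subsection{Proofs of Lower Bounds}
In $\mathcal P(\G)$, write $a_t$ for the value of the played action at the current context. The action $(x,\epsilon)\mapsto\epsilon g(x)$ is the best safe action on every round. Hence $\Reg=\sum_t(a_t-\epsilon_tg(x_t))$, and a run is safe exactly when all these terms are nonnegative.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given points $x_t$ and data $X_t\sim\N(g(x_t),1)$, run two copies of the learner. Copy $\epsilon\in\{\pm1\}$ receives the context $(x_t,\epsilon)$, plays $a_t^\epsilon$, and is given the measurement $\epsilon X_t-a_t^\epsilon$. Each copy faces a correct simulation of $\mathcal P(\G)$. With probability at least $0.9$ both succeed. Then every interval $[-a_t^-,a_t^+]$ contains $g(x_t)$, and their total length is at most $2R$.

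Output these intervals as long as they are nonempty and their total length, including the current one, is at most $2R$. Afterwards output $\{0\}$. This rule is honest at level $1$ and has length at most $2R$, which proves the lower bound.

For the upper bound, the algorithm plays $a_t=\sup\{\epsilon_tg'(x_t):f_{g'}\in\F_t\}$. If $f_g\in\F_t$, this is safe and the regret of the round is at most the width. Apply Proposition~\ref{prop:width}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:public}]
Take all signs to be $+1$. Draw $\theta\sim\N(0,vI)$ with $v=d/T$. By Markov's inequality, $\Pr(\|\theta\|>\frac12)\le4d^2/T\le0.05$. So the learner's guarantee holds with overall probability at least $0.9$ against any adversary.

On round $t$, our adversary computes the posterior $\N(\bar\theta_t,\Sigma_t)$ of $\theta$ from the past data. It draws an independent sample $\theta'_t$ from it and presents
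\[
x_t=\frac{\theta'_t-\bar\theta_t}{\|\theta'_t-\bar\theta_t\|}.
\]
The posterior is Gaussian because contexts and actions depend on $\theta$ only through past data. We have $\Sigma_t^{-1}=I/v+\sum_{j<t}x_jx_j^\top$. Thus $\Sigma_t\preceq vI$ and $\tr\Sigma_t^{-1}\le2T$, so $\tr\Sigma_t\ge d^2/(2T)=vd/2$.

Fix $t$. A second adversary acts identically before round $t$, and then uses $\theta$ in place of $\theta'_t$. Against it, $a_t\ge\ip\theta{x_t}$ with probability at least $0.9$. Given the past and the learner's random bits, $\theta$ and $\theta'_t$ have the same law. Therefore, against the first adversary, with probability at least $0.9$,
\[
a_t\ge\ip{\theta'_t}{x_t}=\ip{\bar\theta_t}{x_t}+\|\theta'_t-\bar\theta_t\|.
\]
Given the past, $\|\theta'_t-\bar\theta_t\|^2$ has mean $\tr\Sigma_t$ and variance at most $2v\tr\Sigma_t$. By Chebyshev's inequality, $\|\theta'_t-\bar\theta_t\|\ge d/(2\sqrt T)$ except with probability $16/d$. Also $\ip{\theta-\bar\theta_t}{x_t}$ is centered with variance at most $v$, so it is at most $d/(4\sqrt T)$ except with probability $16/d$.

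Hence $a_t-\ip\theta{x_t}\ge d/(4\sqrt T)$ with probability at least $0.85$. By Markov's inequality, with probability at least $0.7$ this holds on at least half of the rounds. That event intersects the event that the run is safe with $\Reg\le R$. So $R\ge d\sqrt T/8$.
\end{proof}

\section{Proofs from Section \ref{sec:ex}: Examples}
\begin{proof}[Proof of Lemma \ref{lem:finite}]
The counting step below is Karger's contraction argument \cite{Kar}. Decompositions of this kind appear in code sparsification \cite{KPS,BG}.

At any point the class takes at most $v=1+2/\Delta_0$ values. Let $\lambda=\lceil32s^2\Delta_0^{-2}\log(2vE/\beta)\rceil$. For a set $S$ of rounds and $\G\subseteq\F$, let $\dis(\G,S)$ be the set of rounds in $S$ at which the members of $\G$ do not all agree. Let $e(\G,S)\le E$ be the greatest length of a sequence of rounds from $S$, in any order, such that at each of them some two members of $\G$ differ while agreeing at all the previous ones. Call $S$ \emph{dense} if $|\dis(\G,S)|\ge\lambda\,e(\G,S)$ for every $\G$. Call round $t$ \emph{good} if it lies in a dense subset of $\{1,\dots,t\}$, and \emph{bad} otherwise.

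\emph{At most $\lambda E$ rounds are bad.} Suppose not, and choose a set $S$ of bad rounds that maximizes $|S|-\lambda e(\F,S)$. The maximum is positive, so $S\ne\emptyset$. For any $\G$, let $J=\dis(\G,S)$. Concatenating sequences gives $e(\F,S)\ge e(\F,S\setminus J)+e(\G,S)$. Maximality of $S$ then gives $|J|\ge\lambda e(\G,S)$. So $S$ is dense and its last round is good, a contradiction. On bad rounds use the estimate $0$ and radius $1$.

\emph{Counting.} Let $S$ be dense, identify functions that agree on $S$, and fix $f\in\F$ and an integer $k\ge1$. We claim that at most $(vE)^k$ functions are within Hamming distance $k\lambda$ of $f$. Fixing the value at a round of $\dis(\G,S)$ lowers $e(\G,S)$ by at least one, since that round can be prepended to any sequence for the smaller class. By induction, $|\G|\le v^{e(\G,S)}$.

Start from $\G=\F$. While $e(\G,S)>k$, pick a uniform round of $\dis(\G,S)$ and keep the functions that agree with $f$ there. When $e(\G,S)=n$, a given function within distance $k\lambda$ is removed with probability at most $k/n$. So it survives with probability at least $\prod_{n=k+1}^E(1-k/n)\ge E^{-k}$. At most $v^k$ functions survive, which proves the claim.

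\emph{Estimation.} On a good round $t$, take a dense $S\subseteq\{1,\dots,t\}$ containing $t$. Use least squares on $S\setminus\{t\}$, with radius $0$. By density applied to pairs, any wrong function is at distance in $[k\lambda,(k+1)\lambda)$ from the true $f$ for some $k\ge1$. It differs from $f$ on at least $k\lambda/2$ observed rounds, so it fits at least as well as $f$ with probability at most $\exp(-k\lambda\Delta_0^2/(16s^2))$. The error probability is therefore at most
\[
\sum_{k\ge1}(vE)^{k+1}\Big(\frac{\beta}{2vE}\Big)^{2k}\le\beta.
\]
The total radius is at most $\lambda E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We use an affine estimator, following Donoho \cite{Don}. Let $B=8s^2\log(2/\beta)$ and $r_t=\omega_t(B)$, and write $g_{<t}=(g(u_j))_{j<t}$. The convex set $\{(g_{<t},g(u_t)):g\in\F-\F\}$ contains the origin. It is disjoint from the open convex set $\{(y,z):\|y\|<\sqrt B,\ z>r_t\}$. A separating functional must have a nonzero last coefficient, because $y=0$ is interior to the ball. Normalizing it gives a vector $w$ with
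\[
g(u_t)-\ip w{g_{<t}}\le r_t-\sqrt B\,\|w\|\qquad\text{for all }g\in\F-\F.
\]
Taking $g=0$ shows $\|w\|\le r_t/\sqrt B$. Moreover, the values $f(u_t)-\ip w{f_{<t}}$, for $f\in\F$, lie in an interval of length $r_t$. Let $w_0$ be its midpoint. The estimate $w_0+\ip wX$ has bias at most $r_t/2$. Its noise exceeds $r_t/2$ in absolute value with probability at most $2e^{-B/(8s^2)}=\beta$. Lemma~\ref{lem:count} bounds the total radius.

For the lower bound, take an eluder sequence $u_1,u_2,\dots$ at scale $\alpha$. By symmetry and convexity, rescaling its witnesses gives $g_i\in\F$ with $g_i(u_i)=\alpha/2$ and $\sum_{j<i}g_i(u_j)^2\le\alpha^2/4$. Repeat each point $\lceil\alpha^{-2}\rceil\le2\alpha^{-2}$ times. Up to the end of block $i$, the mean vectors under $0$ and $g_i$ are at distance at most $1$, so the data laws are within $1/2$ in total variation. Under $f=0$, each honest interval in block $i$ thus contains both $0$ and $\alpha/2$ with probability at least $0.3$. There are at least $\min\{T,\El(\F,\alpha)/\alpha^2\}$ such rounds.
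\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glm}]
The first part is a fixed-design analysis in the style of \cite{LLZ,JJMN}. Absorb $b$ into $\sigma$, and write $\phi_j=\phi(u_j)$ and $V_S=I+\sum_{j\in S}\phi_j\phi_j^\top$.

\emph{One design.} Fix $S\subseteq\{1,\dots,t-1\}$ and let $V=V_S$. Sums below are over $S$. By strong convexity, the equation $\hat\theta+\sum_j(\sigma(\ip{\hat\theta}{\phi_j})-X_j)\phi_j=0$ has a unique solution. Put
\[
e_j=\ip{\hat\theta-\theta}{\phi_j},\qquad n=\sum_j(X_j-\E X_j)\phi_j-\theta,\qquad J=I+\sum_j\sigma'(\ip\theta{\phi_j})\phi_j\phi_j^\top\succeq cV.
\]
The bound $\sigma'\ge c$ and Taylor's theorem give
\[
c\|\hat\theta-\theta\|_V\le\|n\|_{V^{-1}},\qquad J(\hat\theta-\theta)=n-\sum_j\rho_j\phi_j\quad\text{with }|\rho_j|\le e_j^2/2.
\]
For fixed $w$, we have $|\ip wn|\le A\|w\|_V$ except with probability $\beta/(T+d)$. Apply this to the columns of $V^{-1/2}$ and to the vectors $J^{-1}\phi_j$ for $j\le t$, noting that $\|J^{-1}\phi_j\|_V\le\|\phi_j\|_{V^{-1}}/c$. With probability at least $1-\beta$,
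\begin{equation}\label{eq:glm}
\|\hat\theta-\theta\|_V\le\frac{A\sqrt d}c,\qquad|e_j|\le\frac{A+\|\rho\|}c\,\|\phi_j\|_{V^{-1}}\quad(j\le t).
\end{equation}
Since $\sigma$ is $1$-Lipschitz, the radius $(A\sqrt d/c)\|\phi_t\|_{V^{-1}}$ is always valid for the estimate $\sigma(\ip{\hat\theta}{\phi_t})$. Now suppose $\|\phi_j\|_{V^{-1}}^2\le\lambda:=c^4/(A^2d)$ for all $j\in S$. Then \eqref{eq:glm} gives
\[
\|\rho\|\le\tfrac12\max_{j\in S}|e_j|\cdot\|\hat\theta-\theta\|_V\le\tfrac12(A+\|\rho\|).
\]
So $\|\rho\|\le A$, and the second radius $(2A/c)\|\phi_t\|_{V^{-1}}$ is also valid.

\emph{Choosing the design.} Call $S$ \emph{dense} if $\|\phi_j\|^2_{V_S^{-1}}\le\lambda/2$ for all $j\in S$. Unions of dense sets are dense. So $\{1,\dots,t\}$ has a largest dense subset $S_t$, and these sets increase with $t$. Call $t$ good if $t\in S_t$. On good rounds use $S=S_t\setminus\{t\}$ and the second radius, which is allowed because $V_S\succeq V_{S_t}/2$. On the other, bad, rounds use all past data and the first radius.

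The elliptical potential lemma \cite{APS} states that, for any sequence of at most $T$ vectors of norm at most $1$, $\sum_t\|\phi_t\|^2_{(I+\sum_{j<t}\phi_j\phi_j^\top)^{-1}}\le2\Gamma$. Since $S_t$ contains all earlier good rounds, the good rounds contribute at most $(2A/c)\sqrt{2\Gamma T}$.

No nonempty set of bad rounds is dense, because its last round would be good. We can therefore delete the bad rounds one at a time from the set $S$ of remaining bad rounds, each time lowering $\log\det V_S\in[0,\Gamma]$ by at least $\lambda/2$. So there are at most $2\Gamma/\lambda$ of them. They contribute at most $(A\sqrt d/c)\cdot2\Gamma/\sqrt\lambda=2A^2d\,\Gamma/c^3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption~\ref{as:net} holds with $K=(3T)^k$, so $s^2=\tilde O(k)$. For $\tilde a\in O_t$, let $v_-\le b$ and $v_+$ be the infimum and supremum of $\ip\theta{\Phi(x_t)\tilde a}$ over $\F_t$. If $v_+\le b$, the mapping plays $\tilde a$. Otherwise it plays $\gamma\tilde a$ with $\gamma=b/v_+$. This raises the loss by at most $1-\gamma$, and the width at $\gamma\tilde a$ is at least $c\gamma(v_+-v_-)\ge cb(1-\gamma)$. Hence $V_t(1/(cb))\le0$. Apply Theorem~\ref{thm:main} with Lemma~\ref{lem:glm}, or with Lemma~\ref{lem:convex} in the linear case.
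\end{proof}

\section{Proofs from Section \ref{sec:ext}: Extensions}
Let $\rho=1/(2\sqrt\tau)$. We need a two-point analogue of Lemma~\ref{lem:rh}; see \cite{MOS} for related inequalities.

\begin{lemma}\label{lem:rh2}
Let $Y_1,\dots,Y_n$ be independent signs with arbitrary means. Let $N_y$ be the law of independent signs with means $\rho y_j$, and let $\mu=\E N_Y$. For every $h$, $\ \E[N_Y(e^h)^{-\tau}]\le e^{-\tau\mu h}$.
\end{lemma}
\begin{proof}
For $n=1$, normalize so that $e^{h(x)}=1+\lambda x$ with $|\lambda|<1$. Using $-\log(1+v)\le-v+v^2$ for $|v|\le\frac12$, Hoeffding's lemma, and $\tau\ge2$,
\[
\E(1+\rho\lambda Y)^{-\tau}\le\exp\big(-\tau\rho\lambda\,\E Y+\tau\rho^2\lambda^2+\tau^2\rho^2\lambda^2/2\big)\le\exp\big(-\tau(\rho\lambda\,\E Y-\lambda^2/4)\big).
\]
This is at most $e^{-\tau\mu h}$, because $\log(1+v)\le v-v^2/4$ on $(-1,1]$.

For $n>1$, let $F(x)=N_{Y_{<n}}(e^{h(\cdot,x)})$ and let $\mu_n$ be the last marginal of $\mu$. The case $n=1$ bounds the expectation over $Y_n$ by $\prod_{x=\pm1}F(x)^{-\tau\mu_n(x)}$. By H\"older's inequality, its expectation over $Y_{<n}$ is at most $\prod_x(\E F(x)^{-\tau})^{\mu_n(x)}$. Apply the induction hypothesis to each factor.
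\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subg}]
\emph{One-bit data.} Clip $z_t$ to $[-M,M]$, and draw a sign $Y_t$ whose mean is the clipped value divided by $M$. Clipping changes the mean by at most $\int_{M-1}^\infty2e^{-v^2/2}\,dv\le\delta/T$. At a cost of $\delta$ in total variation, we may assume that $Y_t$ has conditional mean exactly $f^\star(a_t,x_t)/M$.

\emph{Algorithm.} Each level $i\le H$ holds a set of past rounds. Let $N_i$ be the law of independent signs $X_j$, indexed by those rounds, with means $\rho Y_j$. Let $\mu_i$ be the same law with means $\rho f^\star(a_j,x_j)/M$. For a net point $u$ on round $t$, apply the estimator to the points $\bar u_j$ of level $i$ followed by $u$, with data $(M/\rho)X_j$. These data are $2M\sqrt\tau$-sub-Gaussian. Call the estimate $\hat f^i(X)$ and the radius $r^i(u)$. Set
\[
w=\frac{48}\eta\max_ir^i(u)+\frac1T,\qquad\psi_c(v)=\min\Big\{1,\max\Big\{0,\frac{v-c}w\Big\}\Big\}.
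\]
For each $c\in C$, run the loop of \Relay{} with $q_i=\psi_c(\hat f^i)$ in place of $q$ on level $i$. Take the least $c$ whose answer is below $\frac12$, or $c=1$ if there is none, and use the interval $[c-1/T,c+w]$ at $u$. Choose the action as in Algorithm~\ref{alg:main}. Give round $t$ to a level that maximizes $r^i(\bar u_t)$.

\emph{The levels agree in expectation.} Replacing the played points by the $\bar u_j$ changes each mean by at most $\rho/T$. By Pinsker's inequality, this changes $\mu_i$ by at most $\rho/\sqrt T\le\eta/48$ in total variation. The estimator fails with probability at most $\eta/48$. When it succeeds, $q_i$ is within $\eta/48$ of $\psi_c(f^\star(u))$. So for every design,
\begin{equation}\label{eq:agree}
|\mu_iq_i-\psi_c(f^\star(u))|\le\eta/16.
\end{equation}

\emph{Accuracy.} Repeat the proof of Proposition~\ref{prop:relay} with $D_i=\mu_ih_i-\log N_i(e^{h_i})$. There are four changes.
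\begin{enumerate}
\item The terms $\mu_iq_i$ and $\mu_{i+1}q_{i+1}$ no longer cancel. By \eqref{eq:agree}, they cost at most $2^{i+1}\eta\cdot\eta/8$ in \eqref{eq:gain}. Each correction still gains $2^i\eta^2$, so termination and \eqref{eq:low} hold.
\item The $\zeta^i_t$ are now independent and uniform on $[0,1]$. If round $t$ goes to level $i$, then $Y_t=1$ exactly when $\zeta^i_t\le(1+f^\star(a_t,x_t)/M)/2$. The assignment to levels depends only on the played points, so a replay $(i,\cdot)$ is again independent of $\zeta^i$.
\item Lemma~\ref{lem:rh2} replaces Lemma~\ref{lem:rh}.
\item The bound \eqref{eq:D1} always holds, since $\KL(\mu_1\|N_1)\le4T\rho^2/(1-\rho^2)\le2T/\tau$.
\end{enumerate}
Hence, with probability at least $1-\delta$, every answer is within $\frac1{20}+\frac\eta{16}<\frac12$ of $\psi_c(f^\star(u))$. An answer of at least $\frac12$ then implies $f^\star(u)>c$, and a smaller answer implies $f^\star(u)<c+w$. So every interval contains $f^\star(u)$.

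\emph{Widths.} We have $\Delta_{\F_t}(a_t,x_t)\le(48/\eta)\max_ir^i(\bar u_t)+4/T$. By the assignment rule, the maxima over the rounds of any one level sum to at most $R$. Thus $\sum_t\Delta_{\F_t}(a_t,x_t)\le960H^2R+4$. The proof of Theorem~\ref{thm:main} now applies with this bound in place of Proposition~\ref{prop:width}.
\end{proof}

\end{document}
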